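# Recursive estimation in incomplete data models: almost sure convergence to a true parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao (1999) proved that a truncated recursive stochastic EM algorithm (RSEM) converges to a stationary point of the Kullback-Leibler divergence, when the stationary points are isolated and lie in a compact level set. We let a goodness-of-fit test, computed from the restored data, govern the truncations. For a correctly specified model satisfying Yao's smoothness assumption, the iterates then converge a.s. to a single parameter which gives the true law of the observations. No condition on stationary points, level sets or identifiability is needed.

A second rule keeps Yao's restart point and barrier sets, and resets the gains instead. It reaches the same conclusion after finitely many truncations, under a variance bound, a nondegeneracy condition and a Łojasiewicz-type condition at one true parameter. At a regular limit point, the averaged iterates are asymptotically normal. The results apply to Gaussian mixtures.

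AMS Classification Code: 62 F 12, 62 L 20

Keywords: Incomplete data; recursive estimation; random truncations; global convergence; mixtures.

## 1 Introduction

The likelihood of an incomplete data model is often multimodal and hard to evaluate. An on-line estimator which climbs it may therefore settle at a wrong parameter, however long the data sequence is. We show that the data restored by a stochastic EM algorithm are enough to detect and correct this failure.

Let $X$ be the complete data and $Y=\Phi(X)$ the observation. Their densities are $\pi(x;\theta)$ and $g(y;\theta)$, with $\theta\in\Theta\subset\mathbb R^p$. We receive i.i.d. observations $(Y_n)$ with density $g(\cdot\,;\theta_*)$. Throughout, the model is correctly specified: $\theta_*\in\Theta$. The algorithm of (Duflo, 1996) and (Yao, 1999) processes $Y_{n+1}$ in two steps.

**Algorithm RSEM:**

**R-step:** *draw $X_{n+1}$ from the conditional law of $X$ given $Y=Y_{n+1}$, under the parameter $\theta_n$.*

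**E-step:** *set $\theta_{n+1}=\theta_n+\gamma_nH_{n+1}$, where $H_{n+1}=\nabla\log\pi(X_{n+1};\theta_n)$.*

The gains are
$$\gamma_n=\frac{A}{(n+B)^\alpha},\qquad A,B>0,\quad \tfrac12<\alpha<1. \tag{1}$$

This is a stochastic gradient algorithm for the Kullback-Leibler divergence $K$. Following (Chen et al., 1988), Yao sends the iterate back to a fixed point $w$ whenever it leaves a barrier compact, which is then enlarged. His Theorem 1 gives a.s. convergence to a point of $\{\nabla K=0\}$. Besides smoothness, it assumes that the noise series converges, that the stationary points lie in a compact level set, and that they are isolated.

Later work on such recursions has relaxed these assumptions, but its conclusions remain local.

- Stability and convergence to the stationary set are treated in (Andrieu et al., 2005) and (Lelong, 2008). For on-line EM, see (Cappé and Moulines, 2009).
- Under Łojasiewicz inequalities, bounded paths converge to a single stationary point. This holds for $\alpha>3/4$ (Tadić, 2015), and in fact for $\alpha>2/3$ (Dereich and Kassing, 2021; Qiu et al., 2024).
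- Strict saddle points are avoided under conditions on the noise (Pemantle, 1990; Brandière and Duflo, 1996; Qiu et al., 2026).

None of this excludes a wrong local minimum, and such minima occur for Gaussian mixtures (Jin et al., 2016). Keeping the gain constant does not solve the problem, since the states preferred in the long run need not be global minima (Azizian et al., 2024).

The closest global results use other information or other assumptions. Annealing adds artificial noise and converges in probability under growth conditions (Gelfand and Mitter, 1991). The methods of (Dippon, 1998) and (Fang and Chen, 2000) combine stochastic approximation with a global search based on noisy values of the objective. The on-line estimators of (Gerber and Heine, 2021) and (Gerber and Douc, 2022) evaluate the observed likelihood on a system of particles and aim at a unique optimum. The efficient recursion of (Fabian, 1978) relies on an auxiliary estimator.

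We keep the R-step and the E-step, and change the truncations. The algorithm never evaluates $g$. It uses one restoration per observation and stores a fixed number of vectors and counters.

Theorem 1 keeps the gains (1) and assumes only Yao's smoothness condition. It gives a.s. convergence to a single *global* minimizer of $K$. To our knowledge, no earlier recursive estimator has this property without identifiability, coercivity or a Łojasiewicz inequality. Theorem 2 shows that, under further conditions, the fixed point $w$ and the expanding barriers can be kept if the gains are reset.

Several ingredients are borrowed. The use of restored data to estimate a likelihood ratio is found in (Thompson and Guo, 1991). Testing whether a root of the likelihood equation is the global one was proposed, for a fixed sample, in (Gan and Jiang, 1999) and (Blatt and Hero, 2007). Gains are reinitialized at truncations in (Andrieu et al., 2005). Subdividing and discarding cubes is a classical device of global optimization.

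In §2 we show how the restored data reveal a wrong parameter. The truncation rules, their convergence and the effect of averaging are studied in §3. Finite mixtures are treated in §4.

## 2 Does the RSEM algorithm find a true parameter?

Set
$$K(\theta)=\int g(y;\theta_*)\log\frac{g(y;\theta_*)}{g(y;\theta)}\,dy,\qquad \Theta_*=\{\theta\in\Theta:K(\theta)=0\}.$$
We call the points of $\Theta_*$ *true parameters*, since each of them gives the law of the observations.

**Assumption (S).** $\Theta$ is open and convex. The densities $\pi$ and $g$ are positive, and their logarithms are twice differentiable in $\theta$. The function $K$ is of class $C^2$ and may be differentiated under the integral sign. Finally,
$$\nabla\log g(y;\theta)=\mathbb E_\theta[\nabla\log\pi(X;\theta)\mid Y=y].$$

This is Yao's smoothness assumption, with positivity made explicit. Let $\mathcal F_n$ be the history of the algorithm at time $n$. Given $\mathcal F_n$ and $\theta_n=\theta$, the restored variable $X_{n+1}$ has density
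$$q_\theta(x)=\pi(x;\theta)\,\frac{g(\Phi(x);\theta_*)}{g(\Phi(x);\theta)}. \tag{2}$$
By (S), we have $H_{n+1}=-\nabla K(\theta_n)-\varepsilon_{n+1}$ with $\mathbb E(\varepsilon_{n+1}\mid\mathcal F_n)=0$.

The next three conditions are used only where stated.

**(V)** The function $\theta\mapsto\int|\nabla\log\pi(x;\theta)|^2q_\theta(x)\,dx$ is bounded on compact subsets of $\Theta$.

**(N)** For all $\theta$ and all $e\ne0$, the set $\{x:\langle e,\nabla\log\pi(x;\theta)\rangle>0\}$ has positive measure.

**(L)** A point $a\in\Theta_*$ satisfies (L) if both of the following hold:

- $|\nabla K|^2\ge cK^\beta$ near $a$, for some $c>0$ and $1\le\beta<2$;
- either $a$ is isolated in $\Theta_*$, or $\alpha>2/3$.

Condition (N) holds when the complete score is centred under $\pi(\cdot\,;\theta)$ and the complete information is nonsingular. Condition (L) holds when $\nabla^2K(a)$ is nonsingular. Its inequality holds whenever $K$ is analytic near $a$ (Łojasiewicz, 1963).

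**Example with a wrong limit.** Let $X=(Y,U)$ have independent components $Y\sim\mathcal N(f(\theta),1)$ and $U\sim\mathcal N(\theta,1)$. Take $f(\theta)=\theta(\theta^2-6\theta+10)$ and $\theta_*=0$. Then $K=f^2/2$ has compact level sets and three stationary points. One of them, $b=2+\sqrt{2/3}$, is a nondegenerate local minimum with $K(b)>0$.

Suppose that the first barrier contains $b$ in its interior. The noise has a positive density, so at any late time the iterate is arbitrarily close to $b$ with positive probability. The estimate (7) below, applied to $K-K(b)$, then shows that Yao's algorithm converges to $b$ with positive probability. Some change in the algorithm is therefore necessary. □

Formula (2) suggests one. The restored data have density $\pi(\cdot\,;\theta)$ exactly when $\theta\in\Theta_*$, and this can be checked with complete likelihood ratios. Fix a dense sequence $(u_j)_{j\ge1}$ in $\Theta$, and put
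$$\psi_l(\theta,u)=\int\min\Big\{\frac{\pi(x;u)}{\pi(x;\theta)},\,l\Big\}\,q_\theta(x)\,dx .$$

**Lemma 1** *Assume (S).*

*(a) For all $\theta,u$ and $l$, we have $\psi_l(\theta,u)\le1+l\sqrt{K(\theta)/2}$.*

*(b) If $\theta\notin\Theta_*$, there are an index $j$, a number $\eta>0$ and a neighbourhood of $\theta$ on which $\psi_l(\cdot,u_j)\ge1+\eta$ for all large $l$.*

**Proof.** The truncated ratio takes values in $[0,l]$, and its integral against $\pi(\cdot\,;\theta)$ is at most 1. By (2), the total variation distance between $q_\theta$ and $\pi(\cdot\,;\theta)$ equals that between $g(\cdot\,;\theta_*)$ and $g(\cdot\,;\theta)$. Pinsker's inequality gives (a).

The densities are continuous in the parameter. Fatou's lemma and Jensen's inequality therefore yield
$$\liminf_{\theta'\to\theta,\ u\to\theta_*,\ l\to\infty}\psi_l(\theta',u)\ \ge\ \int\pi(x;\theta_*)\frac{g(\Phi(x);\theta_*)}{g(\Phi(x);\theta)}\,dx=\int\frac{g(y;\theta_*)^2}{g(y;\theta)}\,dy\ \ge\ e^{K(\theta)} .$$
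If $K(\theta)>0$, we obtain (b) by taking $u_j$ close enough to $\theta_*$. ■

## 3 Stabilization and convergence of the monitored RSEM algorithm

We write $\bar B(\theta,r)$ for a closed ball. The letters $c$ and $M$ denote positive constants which may change from line to line.

The algorithm is a succession of *runs*. A run is specified by a compact set $C\subset\Theta$, a point $v\in C$ and an integer $m\ge1$. It starts from $v$ with gain index $2^m$, and the gain index $i(n)$ increases by one at each observation. The E-step becomes
$$\theta_{n+1}=\begin{cases}\theta_n+\gamma_{i(n)}H_{n+1}&\text{if this point lies in }C,\\ v&\text{otherwise (a truncation).}\end{cases} \tag{3}$$
The steps with gain index in $[2^j,2^{j+1})$ form *block* $j$. Thus the first block of the run is block $m$.

**The test.** The test of level $l\le j$ on block $j$ uses $l$ consecutive segments of the block, each of length $\lfloor2^j/l\rfloor$. Let $T_r$ be the average, over the $r$-th segment, of
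$$\min\Big\{\frac{\pi(X_{n+1};u_r)}{\pi(X_{n+1};\theta_n)},\,l\Big\}.$$
The test is *passed* if $T_r\le1+2/l$ for $r=1,\dots,l$. One running sum is enough to compute it.

Call the test *accurate* if each $T_r$ is within $1/l$ of the average of $\psi_l(\theta_n,u_r)$ over the same segment. By the Azuma-Hoeffding inequality, given the past at the start of the block, the test is inaccurate with probability at most
$$2l\exp\big(-2\lfloor2^j/l\rfloor\, l^{-4}\big)\ \le\ \delta_j:=2j\exp(-2^jj^{-5}),\qquad\text{where }\sum_j\delta_j<\infty. \tag{4}$$
Lemma 1 has two immediate consequences.

**(P1)** An accurate test of level $l$ is passed if $K\le l^{-4}$ at all iterates of the block.

**(P2)** Suppose that a sequence of accurate tests, with levels tending to infinity, are all passed. If the iterates of these blocks converge to a point $\theta\in\Theta$, then $\theta\in\Theta_*$.

**End of a run.** Each block $j>m$ of a run is monitored. It is *rejected* in any of three cases:

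- it contains a truncation;
- one of its iterates, the final one included, is farther than $j^{-2}$ from its initial iterate;
- it fails the test of level $j$.

The run ends with its first rejected block. The final iterate is then replaced by the starting point of the next run, which also counts as a truncation.

An endless run has no truncation after its first block. Its iterates form a Cauchy sequence in $C$, since $\sum j^{-2}<\infty$. By (4), the Borel-Cantelli lemma and (P2),
$$\text{almost surely, an endless run converges to a point of }\Theta_*. \tag{5}$$

It remains to choose the successive runs. We give two rules.

**The search rule.** A cube of *generation* $k\ge1$ is a closed dyadic cube of side $2^{-k}$. Its $2^p$ children are taken in a fixed order. The cube is *admissible* if its closed $k^{-3}$-neighbourhood lies in $\Theta$; its children are then admissible too. Enumerate all admissible cubes as $R_1,R_2,\dots$, and regard each $R_s$ as the root of the tree of its descendants.

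To *visit* a cube $Q$ of generation $k$ and centre $v_Q$ is to perform a run with
$$C=\bar B(v_Q,k^{-3}),\qquad v=v_Q .$$
Its first block $m$ is the one following the last block of the previous run. We start at time $n=2$ by visiting $R_1$ with $m=1$. Hence $i(n)=n$, and the gains are exactly (1).

The first block of the visit undergoes the test of level $\min(k,m)$. If this test is passed, $Q$ is said to be *retained*. This test does not stop the run. When the run ends, the next cube is chosen depth first:

- If $Q$ was retained, visit its first child.
- Otherwise, visit the next sibling of $Q$. If it has none, visit the next sibling of its nearest ancestor which has one. If the current tree contains no such cube, visit the next root.

**The return rule.** Let $C_1\subset C_2\subset\cdots$ be compact subsets of $\Theta$ whose interiors cover $\Theta$, and let $w\in C_1$ be arbitrary. The $\sigma$-th run uses
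$$C=C_\sigma,\qquad v=w,\qquad m=m_\sigma:=\lceil\log_2\log(\sigma+2)\rceil .$$

**Theorem 1** *Assume (S), and use the search rule.*

*(i) The sequence $(\theta_n)$ converges a.s. to a point $\theta_\infty\in\Theta_*$.*

*(ii) If (V) also holds, the number of truncations is a.s. finite on the event that $\theta_\infty$ satisfies (L).*

**Theorem 2** *Assume (S), (V) and (N), and that at least one point of $\Theta_*$ satisfies (L). Use the return rule. Then a.s. the number of truncations is finite and $(\theta_n)$ converges to a point $\theta_\infty\in\Theta_*$. As $\sigma\to\infty$, the probability that more than $\sigma$ runs are needed is at most $\exp(-\sigma^{1-o(1)})$.*

Both proofs use the following lemma, which is proved at the end of this section.

**Lemma 2** *Assume (S) and (V), and let $a\in\Theta_*$ satisfy (L). There are $\rho>0$ and $h_0$ such that the following holds for all integers $m\ge h\ge h_0$. Consider a run with first block $m$ and compact $C$. Suppose that, at a stopping time with gain index in $[2^m,3\cdot2^{m-1}]$, its iterate $\theta^\circ$ satisfies*
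$$|\theta^\circ-a|\le\rho/2,\qquad K(\theta^\circ)\le2^{-h},\qquad \bar B(\theta^\circ,h^{-4})\subset C .$$
*Then the run is endless with conditional probability at least $1/2$.*

**Proof of Theorem 1.** Each block occurs once and carries one test. By (4), almost surely all tests are accurate from some block on. Fix such an outcome. If there are finitely many runs, the last one is endless and (i) follows from (5). In Steps (1) and (2) we therefore suppose that there are infinitely many runs.

**Step (1).** We show that only finitely many roots are visited.

Let $Q$ be an admissible cube of generation $k$ containing $\theta_*$. During a visit to $Q$, all iterates are within $k^{-3}+\sqrt p\,2^{-k}$ of $\theta_*$. Now $K(\theta)\le M|\theta-\theta_*|^2$ near $\theta_*$. Hence there is $k_*$ such that $K\le k^{-4}$ at these iterates whenever $k\ge k_*$. By (P1), such a cube is retained if its test is accurate.

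Infinitely many roots contain $\theta_*$ and have generation at least $k_*$. Choose one, $R_s$, with $s$ so large that all tests from block $s$ on are accurate. This root cannot be visited before block $s$. Choose also an infinite chain of its successive descendants, all containing $\theta_*$.

Suppose that the search reaches $R_s$. Every cube of the chain is then retained when visited. To leave the subtree of a retained cube, the search must first enter and leave the subtree of each of its children. Leaving the tree of $R_s$ would thus require visiting the whole infinite chain in finite time. So the search never goes beyond $R_s$.

**Step (2).** We identify the limit.

Let $Q_0$ be the last root visited. The search makes infinitely many visits in its tree, so $Q_0$ was retained. The subtrees of its children are entered in order, each at most once. One of them, that of a child $Q_1$, is therefore entered and never left. By induction, we obtain retained cubes $Q_0\supset Q_1\supset\cdots$, of generations $k_r=k_0+r$, whose subtrees are never left. Their intersection is a single point $\theta_\infty\in\Theta$.

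From the visit of $Q_r$ on, all iterates lie within $k_r^{-3}$ of $Q_r$. Hence $\theta_n\to\theta_\infty$. The first block of that visit has index at least $r$, so the levels of the tests which retained the $Q_r$ tend to infinity. By (P2), $\theta_\infty\in\Theta_*$. This proves (i).

**Step (3).** We prove (ii).

The points satisfying (L) are covered by countably many open balls of centre $a$ and radius $\rho/4$, with $a$ and $\rho=\rho(a)$ as in Lemma 2. Fix one of these balls.

Call a visit to a cube of generation $k$ *favourable* if its start meets the conditions of Lemma 2 with $h=\lfloor k/2\rfloor$. This is known when the visit begins. Each favourable visit is endless with conditional probability at least $1/2$. So there are a.s. only finitely many of them.

Suppose now that there are infinitely many runs and that $\theta_\infty$ lies in the chosen ball. Put $h=\lfloor k_r/2\rfloor$. For large $r$, the centre of $Q_r$ is within $\rho/2$ of $a$, and
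$$K(v_{Q_r})\le M4^{-k_r}\le2^{-h},\qquad h^{-4}\le k_r^{-3},\qquad r\ge h\ge h_0 .$$
All these visits are favourable, so this case has probability zero. Thus, almost surely on the event in (ii), the last run is endless and the truncations are finite in number. ■

**Proof of Theorem 2.** Let $a\in\Theta_*$ satisfy (L). Choose $r>0$ such that the closed $3r$-neighbourhood $D$ of the segment $[w,a]$ lies in $\Theta$. Then $D\subset C_\sigma$ for large $\sigma$.

**Step (1).** We show that the E-step can move in any direction. Precisely, there are $R\ge1$ and $\chi\in(0,1)$ such that, for all $\theta\in D$ and all unit vectors $e$,
$$\mathbb P\big(\langle e,H_{n+1}\rangle>1/R,\ |H_{n+1}|<R\ \big|\ \theta_n=\theta\big)\ge\chi. \tag{6}$$
For fixed $(\theta,e)$, this probability is positive for large $R$, by (N) and because $q_\theta>0$. It increases with $R$. It is lower semicontinuous in $(\theta,e)$ by Fatou's lemma, since $q_\theta(x)$ and the score are continuous in $\theta$. Compactness gives (6).

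**Step (2).** We bound from below the probability that run $\sigma$ is endless.

Let $\sigma$ be large, and put $m=m_\sigma$ and $\bar\gamma=\gamma_{2^m}$. The gains of the first block lie in $[\bar\gamma/2,\bar\gamma]$. Fix points $w=z_0,z_1,\dots,z_N=a$ on the segment, with consecutive distances at most $r$.

Suppose that the iterate is at distance $d\in[R^3\bar\gamma,2r]$ from $z_s$. Let the event in (6) occur, with $e$ pointing towards $z_s$. If $\gamma$ is the current gain, the new distance $d'$ satisfies
$$d'^2\le d^2-2\gamma d/R+\gamma^2R^2\le d^2-\gamma d/R,\qquad\text{so that}\quad d'\le d-\frac{\bar\gamma}{4R}.$$

Require such steps until the iterate is within $R^3\bar\gamma$ of $z_1$, then of $z_2$, and so on up to $a$. Since $R^3\bar\gamma\le r$ for large $\sigma$, the distance to the current target never exceeds $2r$. The path therefore stays in $D$ and is not truncated.

At most $M/\bar\gamma$ steps are required, so they all occur with conditional probability at least $\chi^{M/\bar\gamma}$. Because $\alpha<1$, they fit in the first half of the block. Because $\alpha>1/2$, their end point satisfies $K\le M\bar\gamma^2\le2^{-m}$. Lemma 2 then applies with $h=m$.

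Finally, $1/\bar\gamma\le M(\log\sigma)^\alpha$ by the choice of $m_\sigma$. Given the past, run $\sigma$ is thus endless with probability at least
$$p_\sigma=\tfrac12\exp\{-M(\log\sigma)^\alpha\}=\sigma^{-o(1)}$$
for all $\sigma\ge\sigma_0$, where $\sigma_0$ is deterministic. More than $\sigma$ runs are needed with probability at most
$$\exp\Big(-\sum_{s=\sigma_0}^\sigma p_s\Big)=\exp(-\sigma^{1-o(1)}).$$
Some run is therefore a.s. endless, and (5) concludes the proof. ■

**Scope of the two rules:** the results are asymptotic. We give no bound on the number of observations used before the right region is found, and it may be very large. When the search rule makes infinitely many runs, convergence comes from the test and the shrinking barriers. In Theorem 1(ii) and in Theorem 2, the algorithm eventually coincides with the untruncated RSEM recursion. Correct specification is essential to Lemma 1, and we claim nothing without it. □

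**Averaging:** since the truncations stop at a regular limit, they have no effect on the asymptotic variance. Let $\bar\theta_n$ be the mean of the iterates up to time $n$. The next statement adapts the argument of (Polyak and Juditsky, 1992).

**Proposition 1** *In the setting of Theorem 1 or of Theorem 2, assume that (V) holds with third moments. Let $a\in\Theta_*$ satisfy $\mathbb P(\theta_\infty=a)>0$. Assume that $I=\nabla^2K(a)$ is nonsingular and that $\nabla^2K$ is Lipschitz near $a$. Let $I_c$ and $I_o$ be the Fisher informations of $X$ and $Y$ at $a$.*

*(i) Conditionally on $\{\theta_\infty=a\}$,*
$$\sqrt n\,(\bar\theta_n-a)\Rightarrow\mathcal N(0,I^{-1}I_cI^{-1}).$$

*(ii) Under the search rule, replace $H_{n+1}$ by the mean score of $r_n$ independent restorations of $Y_{n+1}$, where $r_n\to\infty$ is deterministic. Use the first restoration for the test. Then Theorem 1 still holds, and (i) holds with $I_o$ in place of $I_c$. Under the information identity $I=I_o$, the limiting covariance is the Cramér-Rao bound $I_o^{-1}$.*

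**Proof.** Take a closed ball $U\subset\Theta$ centred at $a$ on which $\langle\theta-a,\nabla K(\theta)\rangle\ge c|\theta-a|^2$. For integers $N>d$, let $\tau$ be the first $n\ge N$ such that $\theta_n\notin U$, or $i(n)\ne n-d$, or $\theta_n$ results from a truncation. The point $a$ satisfies (L). Up to a null set, $\{\theta_\infty=a\}$ is therefore the union over $N$ and $d$ of the events $\{\tau=\infty\}$.

The numbers $x_n=\mathbb E[|\theta_n-a|^2\mathbf 1_{n<\tau}]$ satisfy, for large $n$,
$$x_{n+1}\le(1-2c\gamma_{n-d})x_n+M\gamma_{n-d}^2 .$$
Hence $x_n=O(n^{-\alpha})$. On $\{\tau=\infty\}$,
$$I\sum_{s=N}^{n}(\theta_s-a)=-\sum_{s=N}^n\varepsilon_{s+1}-\sum_{s=N}^n\frac{\theta_{s+1}-\theta_s}{\gamma_{s-d}}+O\Big(\sum_{s=N}^n|\theta_s-a|^2\Big).$$
After summation by parts, the second term on the right has $L^1$ norm $O(n^{\alpha/2})$ on this event. The third has $L^1$ norm $O(n^{1-\alpha})$. Both are $o(\sqrt n)$.

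As $\theta\to a$, the density $q_\theta$ tends to $\pi(\cdot\,;a)$ in $L^1$ and the score converges pointwise. With the bound on third moments, this shows that the covariance of the noise tends to $I_c$.

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). If the increments have bounded conditional third moments, and the averages of their conditional covariances tend a.s. to $V$, then the martingale divided by $\sqrt n$ converges stably to $\mathcal N(0,V)$. We apply it to $\sum_s\varepsilon_{s+1}\mathbf 1_{s<\tau}$, with $V=I_c\mathbf 1_{\tau=\infty}$. Stable convergence allows conditioning on any subevent of $\{\tau=\infty\}$. A countable partition of $\{\theta_\infty=a\}$ gives (i).

For (ii), the test has the same conditional mean as before. The proofs of Theorem 1 and Lemma 2 use only the conditional mean of $H_{n+1}$ and an upper bound on its second moment, and both are preserved. By (S), the conditional covariance of the noise is now that of $\nabla\log g(Y_{n+1};\theta_n)$, up to $O(1/r_n)$. It tends to $I_o$, and the same argument applies. ■

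**Proof of Lemma 2.** The threshold $2/3$ is that of (Dereich and Kassing, 2021). We need estimates which are uniform in the starting time, and we prove them directly.

**Step (1).** Preliminaries.

Choose $\rho$ such that $U=\bar B(a,\rho)\subset\Theta$, and such that $K\le1$ and the inequality in (L) hold on $U$. Increasing $\beta$, we may assume $1<\beta<2$. Put $\tilde K=\varphi K+1-\varphi$, where $\varphi$ is a smooth cut-off equal to 1 near $U$ and supported in a slightly larger ball. Then $\tilde K$ is nonnegative and has a bounded Hessian on $\mathbb R^p$.

If $a$ is isolated in $\Theta_*$, we may also arrange that
$$\inf_{\mathbb R^p\setminus U}\tilde K>0\qquad\text{and}\qquad|\theta-a|\le MK(\theta)^{1-\beta/2}\ \text{ on }U .$$
Indeed, along a solution of $\dot z=-\nabla K(z)$ near $a$, we have $|\dot z|\le-M\frac{d}{dt}K(z)^{1-\beta/2}$. A solution starting from $\theta$ close to $a$ thus has length at most $MK(\theta)^{1-\beta/2}$. It converges to a nearby zero of $K$, which must be $a$.

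We index the iterates by their gain index, and call $n_0$ that of $\theta^\circ$. Consider the untruncated recursion from $\theta^\circ$, up to its first exit time $\tau$ from $U$. It agrees with the run until a truncation occurs. Choose $\lambda>0$ with
$$\lambda<\frac1{\beta-1},\qquad \lambda(1-\alpha)<2\alpha-1 .$$
If $\alpha>2/3$, we can and do take $\lambda>1$. For a small $\kappa>0$ fixed below, put
$$T=2^{\kappa h},\qquad t_n=T+\sum_{n_0\le s<n}\gamma_s .$$

**Step (2).** A weighted supermartingale.

For $n<\tau$, Taylor's formula and (V) give
$$\mathbb E[\tilde K(\theta_{n+1})\mid\mathcal F_n]\le K(\theta_n)-\gamma_n|\nabla K(\theta_n)|^2+M\gamma_n^2 .$$
Moreover $t_n^\lambda\le t_{n+1}^\lambda\le t_n^\lambda(1+M\gamma_n/t_n)$. By Young's inequality and (L),
$$MK/t_n\le\tfrac12|\nabla K|^2+M't_n^{-1-1/(\beta-1)}\quad\text{on }U.$$
Consequently the nonnegative process
$$W_n=t_n^\lambda\tilde K(\theta_n)+\tfrac12\sum_{n_0\le s<n}\gamma_st_s^\lambda|\nabla K(\theta_s)|^2$$
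satisfies, for $n<\tau$,
$$\mathbb E[W_{n+1}\mid\mathcal F_n]\le W_n+M\gamma_nt_n^{\lambda-1-1/(\beta-1)}+M\gamma_n^2t_n^\lambda .$$

We have $t_n\le MTn^{1-\alpha}$ and $n_0\ge2^h$. The sum of $W_{n_0}$ and of all the error terms is therefore at most
$$T^\lambda2^{-h}+MT^{\lambda-1/(\beta-1)}+MT^\lambda2^{-h\{2\alpha-1-\lambda(1-\alpha)\}} .$$
Fix $\kappa$ so small that this tends to 0 as $h\to\infty$. By the maximal inequality for nonnegative supermartingales, $\sup_{n\le\tau}W_n\le1$ with probability $1-o(1)$, uniformly in $m\ge h$.

Next take $0<\eta<\alpha-1/2$. The martingale $\sum_{s\ge n_0}s^\eta\gamma_s\varepsilon_{s+1}\mathbf 1_{s<\tau}$ has $L^2$ norm $o(1)$. With probability $1-o(1)$, all its partial sums have norm at most 1. Summation by parts then gives
$$\Big|\sum_{n\le s<n'}\gamma_s\varepsilon_{s+1}\Big|\le2n^{-\eta},\qquad n_0\le n\le n'\le\tau .$$

**Step (3).** Conclusion.

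We claim that, on the two events of Step (2) and for large $h$, there is a constant $\zeta>0$ such that
$$\tilde K(\theta_n)\le t_n^{-\lambda},\qquad|\theta_{n'}-\theta_n|\le Mt_n^{-\zeta}+2n^{-\eta},\qquad n_0\le n\le n'\le\tau . \tag{7}$$
The first bound follows from $W_n\le1$. If $a$ is isolated in $\Theta_*$, it implies the second by Step (1). Otherwise $\lambda>1$, and the Cauchy-Schwarz inequality gives
$$\sum_{n\le s<\tau}\gamma_s|\nabla K(\theta_s)|\le\Big(2\sum_{s\ge n}\gamma_st_s^{-\lambda}\Big)^{1/2}\le Mt_n^{(1-\lambda)/2}.$$
Adding the bound on the noise proves (7).

At $n=n_0$, the second bound in (7) is exponentially small in $h$. For large $h$ it is at most $h^{-4}\le\rho/2$. Hence $\tau=\infty$, and the path stays in $\bar B(\theta^\circ,h^{-4})\subset C$.

Let $j>m$. Since $n_0\le3\cdot2^{m-1}$, we have $t_n\ge c\,2^{j(1-\alpha)}$ for $n\ge2^j$. If $h_0$ is large, (7) shows that the iterates of block $j$ stay within $j^{-2}$ of its initial iterate and satisfy $K\le j^{-4}$.

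By (4), the tests of all these blocks are accurate with probability at least $1-\sum_{j>h}\delta_j$. By (P1), no block is then rejected. The run is thus endless with probability $1-o(1)$, which is at least $1/2$ for $h\ge h_0$. ■

## 4 Application to finite mixtures

Consider the univariate Gaussian mixture with $d\ge2$ components,
$$g(y;\theta)=\sum_{k=1}^da_k\,\phi(y;\mu_k,v_k),\qquad a_k=\frac{e^{\omega_k}}{\sum_le^{\omega_l}},\quad\omega_d=0 ,$$
where $\phi(\cdot\,;\mu,v)$ is the normal density with mean $\mu$ and variance $v$. The parameter space is $\Theta=\mathbb R^{d-1}\times(\mathbb R\times(0,\infty))^d$, with no further restriction on means or variances. The complete data are $X=(Y,Z)$, where $Z$ is the label of the component. This is the model of Yao's simulations.

### 4.1 Stationary points of the Kullback-Leibler divergence

Give every component the mean and the variance of $Y$. Then $\nabla K=0$, whatever the weights are. These stationary points are not isolated, and they form an unbounded subset of $\Theta$. Both of Yao's assumptions on stationary points therefore fail for this model.

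### 4.2 Convergence of the monitored algorithm

**Corollary 1** *Let the law of $Y$ be a Gaussian mixture with at most $d$ components.*

*(i) Under the search rule, $(\theta_n)$ converges a.s. to a point $\theta_\infty\in\Theta$ such that $g(\cdot\,;\theta_\infty)$ is the true density.*

*(ii) Suppose that the true mixture has exactly $d$ distinct components. Under either rule, a.s. the number of truncations is finite and $\theta_n$ converges to $\theta_*$ up to a permutation of the labels. Proposition 1 applies, with $I=I_o$.*

**Proof.** By splitting a component if necessary, we can represent the true law by a point of $\Theta$. All derivatives of $\log\pi$ and $\log g$ in $\theta$ are bounded by polynomials in $y$, uniformly on compact subsets of $\Theta$. It follows that (S) holds, that $K$ is of class $C^\infty$, and that (V) holds with moments of every order. It also follows that $I=I_o$ on $\Theta_*$. Theorem 1 gives (i).

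The derivative of $\pi(y,k;\theta)$ in a direction $e$ is $P_k(y)\phi(y;\mu_k,v_k)$, where
$$P_k(y)=\dot a_k+a_k\Big[\dot\mu_k\frac{y-\mu_k}{v_k}+\frac{\dot v_k}{2}\Big(\frac{(y-\mu_k)^2}{v_k^2}-\frac1{v_k}\Big)\Big]$$
and dots denote derivatives in that direction. The polynomials $P_k$ all vanish only if $e=0$. Since the complete score is centred, (N) follows.

In case (ii), Gaussian mixtures are identifiable up to labels (Teicher, 1963). So $\Theta_*$ consists of the permutations of $\theta_*$. At such a point, $e'I_oe=0$ means that
$$\sum_kP_k(y)\phi(y;\mu_k,v_k)\equiv0 .$$
If some $P_k$ were nonzero, the nonzero term with the lexicographically largest pair $(v_k,\mu_k)$ would dominate the sum as $y\to+\infty$. Hence all the $P_k$ vanish and $e=0$.

Thus $I$ is nonsingular, and (L) holds at every point of $\Theta_*$. Theorems 1 and 2 and Proposition 1 give (ii). ■

## References

Andrieu, C., Moulines, E., and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.*, 44:283–312.

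Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

Blatt, D. and Hero, A. (2007). On tests for global maximum of the log-likelihood function. *IEEE Trans. Inform. Theory*, 53:2510–2525.

Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. Henri Poincaré*, 32:395–427.

Cappé, O. and Moulines, E. (2009). On-line expectation-maximization algorithm for latent data models. *J. Roy. Statist. Soc. B*, 71:593–613.

Chen, H., Guo, L., and Gao, A. (1988). Convergence and robustness of the Robbins-Monro algorithm truncated at randomly varying bounds. *Stochastic Process. Appl.*, 27:217–231.

Dereich, S. and Kassing, S. (2021). Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

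Dippon, J. (1998). Globally convergent stochastic optimization with optimal asymptotic distribution. *J. Appl. Probab.*, 35:395–406.

Duflo, M. (1996). *Algorithmes Stochastiques*. Springer-Verlag, Berlin.

Fabian, V. (1978). On asymptotically efficient recursive estimation. *Ann. Statist.*, 6:854–866.

Fang, H. and Chen, H. (2000). Almost surely convergent global optimization algorithm using noise-corrupted observations. *J. Optim. Theory Appl.*, 104:343–376.

Gan, L. and Jiang, J. (1999). A test for global maximum. *J. Amer. Statist. Assoc.*, 94:847–854.

Gelfand, S. and Mitter, S. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.*, 29:999–1018.

Gerber, M. and Douc, R. (2022). A global stochastic optimization particle filter algorithm. *Biometrika*, 109:937–955.

Gerber, M. and Heine, K. (2021). Online inference with multi-modal likelihood functions. *Ann. Statist.*, 49:3103–3126.

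Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M., and Jordan, M. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, 29.

Lelong, J. (2008). Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions. *Statist. Probab. Lett.*, 78:2632–2636.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712.

Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30:838–855.

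Qiu, J., Ma, B., and Milzarek, A. (2024). Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis. arXiv:2405.16954.

Qiu, J., Ma, B., Milzarek, A., and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework. arXiv:2608.03001.

Tadić, V. (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 125:1715–1755.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.*, 34:1265–1269.

Thompson, E. and Guo, S. (1991). Evaluation of likelihood ratios for complex genetic models. *IMA J. Math. Appl. Med. Biol.*, 8:149–169.

Yao, J. (1999). On recursive estimation in incomplete data models. Prépublication du SAMOS No. 81 (version modifiée), Université Paris I.
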